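\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Optimal Teaming under Link Budgets for Coordination with Bounded Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The teaming problem asks for a weighted network on which $N$ agents using log-linear learning coordinate reliably at a low connectivity cost. Wang, Anubi and Vasconcelos showed that a uniformly weighted complete graph is optimal when every link is available. We allow only $m$ links and optimize the graph and the weights jointly, which is no longer a convex problem. For large $N$, under a lower bound on the rationality and an upper bound on the connectivity price, we prove two results. If $m=(1-1/r)N^2/2$, where $r\geq2$ divides $N$, and the task difficulty $\theta$ lies in $[0,N]$, the unique optimum is the balanced complete $r$-partite graph with uniform weights. If $m=dN/2$ for an integer $3\leq d\leq N^c$, with $c$ small and $\theta/N\neq1/2$ fixed, every optimum is exactly $d$-regular and its weights agree within a factor $1+1/N$. The two smallest budgets are settled for every $N\geq3$ and every price at which the optimum is nonzero: the uniform ring is optimal for $m=N$, and for $\theta\neq N/2$ the line is the best tree and the star is the worst.
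\end{abstract}

\section{Introduction}

Agents with bounded rationality keep making mistakes, however long they have been learning. How often these mistakes break coordination depends on who interacts with whom, and how strongly. A designer who cannot change the agents can therefore still improve a team by changing its network.

Wang, Anubi and Vasconcelos \cite{WAV} formulated this design problem for a stag-hunt game under log-linear learning (LLL). Their main theorem uses convexity and averaging over relabelings to show that a complete graph with equal weights is optimal. That team needs all $\binom N2$ links. With fewer links the argument fails, because averaging creates new ones. For this case \cite{WAV} compares three trees on five agents numerically, finds the line best and the star worst, and conjectures that closeness to regularity is the reason.

This paper extends that theorem to a budget of $m$ links. Theorem~\ref{thm:dense} shows that, for large teams, the complete graph is one member of a family: each uniformly weighted balanced complete multipartite graph beats every other weighted graph with as many links. Theorem~\ref{thm:sparse} shows that large sparse optimal teams with integer average degree are exactly regular and almost uniformly weighted. Both theorems restrict the task difficulty, the rationality and the price, as specified in their statements. Theorems~\ref{thm:ring} and~\ref{thm:tree} treat $m=N$ and $m=N-1$ for teams of any size. The latter proves the ordering observed in \cite{WAV} for all trees, provided the optimum is nonzero and $\theta\ne N/2$.

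\subsection{Related Literature}

The stationary law of LLL goes back to Blume \cite{Blume}. Regular networks were studied as designs for bounded-rational agents in \cite{ZV}. The closest work after \cite{WAV} is \cite{WAkV}, which considers unweighted graphs. It obtains optimality of regular graphs for small rationality from a Taylor expansion, and for large $N$ from a Gaussian approximation that depends only on the degrees. Graphon designs for heterogeneous agents appear in \cite{WPV}. Here the weights are free and the objective is the exact one. Moreover, Theorem~\ref{thm:dense} selects one graph among all those of the same degree.

Several of our tools come from extremal graph theory. Cheng \cite{Cheng} proved that regular complete multipartite graphs maximize the number of spanning trees for their order and size. We use their minimality for triangles, through Goodman's identity \cite{Goodman}. The clique-minimization theorem of Lee and Seo \cite{LS}, applied to the complement under a Gaussian integral, compares these graphs with other regular graphs of equal weights, but it does not cover free weights. For sparse teams we use Ruozzi's Bethe bound \cite{Ruozzi} and the loop series of Chertkov and Chernyak \cite{CC}. The Bethe value is known to give the limiting free energy on locally tree-like graphs \cite{DM}; we need an estimate fine enough to detect one irregular vertex. For trees we use Csikv\'ari's generalized tree shift \cite{Csik}, applied to homomorphism counts in \cite{CL}, and add a rule for moving the weights.

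\subsection{Notation}

Graphs are simple and have vertex set $[N]$, $N\geq3$. For a graph $G$ with $m$ links, $d_v$ is the degree of $v$ and $d=2m/N$. The number of links inside $S\subseteq[N]$ is $e_G(S)$. A vector $x$ on the links is extended by zero to all pairs. Its mean over the links is $\bx$, and $s_v=\sum_u x_{uv}$. For a vector on pairs or on vertices, we write $x(S)$ or $s(S)$ for its sum inside $S$. Norms are Euclidean and $H$ is entropy. We set $\omega(y)=e^y-1-y$, so that $\omega(y)\geq\min(y^2,1)/3$.

\subsection{Organization}

Section II states the design problem. Section III treats dense budgets and Section IV sparse ones. Section V covers trees and the role of divisibility, and Section VI lists what remains open.

\section{Weighted Network Coordination Games}

\subsection{Definition and preliminary properties}

In the model of \cite{WAV}, agent $u$ chooses $a_u\in\{0,1\}$ and earns $a_u\sum_v w_{uv}(a_v-\theta/N)$. The weights $w_{uv}=w_{vu}$ lie in $[0,1]$, and $\theta$ is the task difficulty. A potential for this game is
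\[
\Phi(a)=\sum_{uv}w_{uv}\Big(a_ua_v-\frac{\theta}{N}(a_u+a_v)\Big),
\]
where the sum is over links. Exchanging the two actions replaces $\theta$ by $N-\theta$ and shifts $\Phi$ by a constant. We therefore work with
\[
\tau=\max\Big(\frac\theta N,1-\frac\theta N\Big),\qquad \psi(i,j)=ij-\tau(i+j),
\]
and take the potential-maximizing equilibrium to be $a^\star=0$. For $e=uv$, write $\psi_e=\psi(a_u,a_v)$.

\subsection{Log-linear learning}

With rationality $\beta>0$, the stationary law of LLL is proportional to $e^{\beta\Phi}$. In terms of the couplings $x_e=\beta w_e$, the probability of $a^\star$ is $1/Z(G,x)$, where
\begin{equation}\label{eq:Z}
Z(G,x)=\sum_a e^{\sum_e x_e\psi_e}=\sum_{S\subseteq[N]}e^{x(S)-\tau s(S)}.
\end{equation}
A scalar in place of $x$ means equal couplings. We will use $0\le x(S)\leq s(S)/2$ and
\begin{multline}\label{eq:mirror}
x(S^c)-\tau s(S^c)\\=(1-2\tau)m\bx+x(S)-(1-\tau)s(S).
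\end{multline}

\subsection{Optimization problem}

Given a price $\rho>0$ and a budget $N-1\le m\le\binom N2$, the problem is
\begin{equation}\label{eq:P}
\begin{aligned}
\text{minimize}\quad & f(G,x)=Z(G,x)+\frac\rho\beta\, m\bx\\
\text{subject to}\quad & G\text{ is connected with $m$ links},\\
& 0\leq x_e\leq\beta\ \text{ for all links }e.
\end{aligned}
\end{equation}
A minimizer exists by compactness, and we call it an \emph{optimal team}. Uniqueness is meant up to relabeling the agents.

\begin{remark}
Zero weights are allowed, so teams with fewer than $m$ links also compete in \eqref{eq:P}. The optima in our theorems have positive weights. They therefore also solve the problem with the strict connectivity constraint of \cite{WAV}.
\end{remark}

The first part of the next proposition is essentially the argument of \cite{WAV}. Throughout, $\lambda=e^{-\tau d\bx}$.

\begin{proposition}\label{prop:basic}
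(a) The function $Z(G,\cdot)$ is strictly convex. If $G$ is edge-transitive, the unique minimizer of $f(G,\cdot)$ is uniform. For every $G$, the minimizer is nonzero if and only if
\begin{equation}\label{eq:price}
\rho<2^{N-2}(4\tau-1)\beta.
\end{equation}
(b) $Z(G,x)\geq(1+\lambda)^N\geq e^{N\lambda/2}$.
\end{proposition}

\begin{proof}
The coefficient of $a_ua_v$ in $\sum_e z_e\psi_e$ is $z_{uv}$, so this function is nonzero when $z\neq0$. This gives strict convexity, and the unique minimizer is invariant under automorphisms. Condition \eqref{eq:price} follows from $\partial Z/\partial x_e=2^N(1/4-\tau)$ at $x=0$. For (b), drop $x(S)$ from \eqref{eq:Z} to get $\prod_v(1+e^{-\tau s_v})$, and use convexity of $y\mapsto\log(1+e^{-\tau y})$.
\end{proof}

\section{Main results}

For $r\geq2$ dividing $N$, let $T=T_{N,r}$ be the complete $r$-partite graph with parts of size $n=N/r$. It is edge-transitive and has degree $d=N-n\geq N/2$.

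\begin{theorem}\label{thm:dense}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\geq N_0$, let $r\geq2$ divide $N$, and let $m=(1-1/r)N^2/2$. Suppose that
\[
0\leq\theta\leq N,\qquad \beta\geq\frac{4\log N}{N},\qquad 0<\rho\leq\beta e^{N^c}.
\]
Then the unique optimal team is $T_{N,r}$ with a common weight $w^\star>0$ on all links.
\end{theorem}

Any fixed $\beta$ and $\rho$ qualify once $N$ is large. The case $r=N$ is the complete graph of \cite[Theorem 1]{WAV}, for which large $N$ is not needed. As in that case, $w^\star$ solves a scalar convex problem. It minimizes
\[
\rho mw+\sum_{k=0}^N C_k(w)\,e^{\beta w(\binom k2-\tau dk)}
\]
on $[0,1]$, where $C_k(w)$ is the coefficient of $\xi^k$ in $\big(\sum_j\binom nj e^{-\beta w\binom j2}\xi^j\big)^r$.

The proof compares $(G,x)$ with $(T,\bx)$ separately for each size of $S$ in \eqref{eq:Z}. Unequal weights or degrees raise the second moment of the exponent, and extra triangles raise the third. The work lies in bounding all other terms by these two gains.

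\subsection{Distance from the multipartite team}

In this section $N$ is large and $K=\lfloor N^{2c}\rfloor$. We write $\tO(y)$ for a quantity bounded in absolute value by $K^Cy$, where $C$ is absolute and independent of $c$. This notation is used finitely often, so we can fix $c<1/8$ such that $K^C\leq N^{1/8}$ at every use. All estimates are uniform in $r,\theta,\beta,\rho$.

Let $(G,x)$ be feasible, with $G$ not isomorphic to $T$. Put $\delta_e=x_e-\bx$ on links and $\delta_e=0$ elsewhere. Put $\eta_v=s_v-d\bx$ and $\zeta_v=(d_v-d)/N$. Each of $\delta,\eta,\zeta$ sums to zero. Let $\nu_j$ count the triples spanning exactly $j$ links, and define
\[
\Delta=\frac{\|\delta\|^2}{N^2}+\frac{\|\eta\|^2}{N},\quad
\sigma^2=\frac{\|\zeta\|^2}{N},\quad D=\sigma^2+\frac{\nu_1}{N^3}.
\]
Since $\bx N\zeta_v=\eta_v-\sum_u\delta_{uv}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:sigma}
\bx^2\sigma^2\leq4\Delta.
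\end{equation}
If $\nu_1=0$, nonadjacency is an equivalence relation, so $D=0$ would force $G\cong T$. As $N^3D$ is an integer, $D\geq N^{-3}$.

Let $P=\sum_v\binom{d_v}2$. The identities $\nu_1+2\nu_2+3\nu_3=m(N-2)$ and $\nu_2+3\nu_3=P$ give $3\nu_3=\nu_1+2P-m(N-2)$. Hence
\begin{equation}\label{eq:goodman}
\begin{aligned}
P(G)-P(T)&=N^3\sigma^2/2,\\ \nu_3(G)-\nu_3(T)&=N^3D/3.
\end{aligned}
\end{equation}

Draw $v_1,\dots,v_k$ uniformly without replacement, where $k\leq K$. Their \emph{pattern} is the graph on $[k]$ that records their adjacencies. For $j\leq\min(2,k)$, let $\varepsilon_j$ be the total variation distance between the law of the pattern in $G$, given $v_1,\dots,v_j$, and the corresponding law in $T$. For $j=2$ we condition on an adjacent pair in $T$, and set $\varepsilon_2=0$ if $v_1v_2$ is not a link of $G$. By symmetry, the law in $T$ does not depend on the vertex or link chosen.

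\begin{proposition}\label{prop:sample}
We have $\varepsilon_0=\tO(D+N\sigma^2)$ and $\E\varepsilon_j^2=\tO(D)$ for $j=1,2$.
\end{proposition}

\begin{proof}
Couple the two samples one vertex at a time. Suppose the patterns agree after $i$ draws. The common pattern is complete multipartite. Let its classes have sizes $c_h$ and representatives $u_h$ in $G$.

In $T$, the next vertex joins class $h$ with probability $(n-c_h)/(N-i)$, and otherwise starts a new class. In $G$, it is nonadjacent to $u_h$ with probability $(n-c_h-N\zeta_{u_h})/(N-i)$. Let $b$ be the conditional probability that it creates a triple spanning exactly one link. Outside that event, it joins class $h$ exactly when it is nonadjacent to $u_h$, and starts a new class if there is no such $h$. This step can thus be coupled with failure probability at most $b+\sum_h(b+2|\zeta_{u_h}|)$.

Let $I$ indicate that the full sample in $G$ contains a triple spanning exactly one link. Summing over the steps,
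\[
\varepsilon_j\leq\tO(1)\,\E\Big[I+\sum_{i\le k}|\zeta_{v_i}|\ \Big|\ v_1,\dots,v_j\Big].
\]
Now $\E I=\tO(D)$ and $\E\zeta_{v_i}^2=\sigma^2$, so Jensen's inequality gives the second claim. Degrees are integers, so $|\zeta_v|\leq N\zeta_v^2$, which gives the first.
\end{proof}

\begin{proposition}\label{prop:level}
Let $1/N\leq\bx\leq2K/N$, $t\in[1/3,1]$ and $0\le k\leq K$. For a uniform $k$-subset $S$,
\[
\E e^{x(S)-t\eta(S)}\geq\E e^{\bx e_T(S)}.
\]
For $k=3$ the difference is at least $N^{-6}/20$.
\end{proposition}

\begin{proof}
For $k\leq1$ this is Jensen's inequality, so let $k\geq2$. Set
\[
Y=x(S)-t\eta(S),\quad Y_G=\bx e_G(S),\quad Y_T=\bx e_T(S).
\]
These variables have the same mean $\mu\geq0$. The difference $R=Y-Y_G=\delta(S)-t\eta(S)$ satisfies $\E R^2=\tO(\Delta)$. Let $p_j=\binom kj/\binom Nj=\tO(N^{-j})$, the probability that $S$ contains $j$ given vertices.

\emph{Second moment.} On all pairs, write
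\[
x_{uv}=\frac{d\bx}{N-1}+\frac{\eta_u+\eta_v}{N-2}+z_{uv}.
\]
Then $z$ has zero row sums, and the three terms are orthogonal. The middle one has squared norm $\|\eta\|^2/(N-2)$, and $\|x\|^2=m\bx^2+\|\delta\|^2$. With $t'=t-(k-1)/(N-2)$ we have
\[
Y-\mu=z(S)-t'\eta(S).
\]
The zero row sums give $\E[z(S)\mid v\in S]=0$ and $\E z(S)^2=(p_2-2p_3+p_4)\|z\|^2$. Also $\E\eta(S)^2=(p_1-p_2)\|\eta\|^2$. Subtracting the same formulas for $T$,
\begin{align}
&\Var Y-\Var Y_T=t'^2(p_1-p_2)\|\eta\|^2\notag\\
&\quad+(p_2-2p_3+p_4)\Big(\|\delta\|^2-\frac{\|\eta\|^2}{N-2}\Big)\geq\frac\Delta5.\label{eq:var}
\end{align}
The inequality uses $p_1\geq2/N$, $p_2\geq2/N^2$ and $t'\geq1/3-o(1)$.

\emph{Taylor expansion.} We may assume $\E e^Y\leq\E e^{Y_T}+N^{-2}$, since otherwise we are done. As $Y_T=\tO(1/N)$, this gives $\E\omega(Y-\mu)=\tO(N^{-2})$. Conditioning on $v\in S$ and using Jensen's inequality,
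\[
\omega\Big(-t'\,\frac{N-k}{N-1}\,\eta_v\Big)=\tO(1/N).
\]
Thus $\eta_v=\tO(N^{-1/2})$, and so $Y\geq-\tO(N^{-1/2})$.

Let $\varphi(y)=\omega(y)-y^2/2$. Then $\varphi'=\omega$ and $\varphi''(y)\geq y$. Expanding $\varphi(Y)$ at $Y_G\geq0$ and using \eqref{eq:var},
\begin{multline}\label{eq:taylor}
\E e^Y-\E e^{Y_T}\geq\frac{\Delta}{10}-\tO(N^{-1/2}\Delta)\\
+\E[\omega(Y_G)R]+\E\varphi(Y_G)-\E\varphi(Y_T).
\end{multline}
If $k=2$, then $Y_G$ and $Y_T$ have the same law, and
\[
\E[\omega(Y_G)R]=-t\omega(\bx)p_2\sum_v(d_v-d)\eta_v .
\]
This is $O(\bx^2\sigma\sqrt\Delta)=O(\bx\Delta)$ by \eqref{eq:sigma}, which settles $k=2$. From now on $k\geq3$.

\emph{Cross term.} Order $S$ at random. Then
\begin{multline*}
\E[\omega(Y_G)R]=\tbinom k2\E\big[\delta_{v_1v_2}\E[\omega(Y_G)\mid v_1,v_2]\big]\\
-tk\,\E\big[\eta_{v_1}\E[\omega(Y_G)\mid v_1]\big].
\end{multline*}
Because $\delta$ and $\eta$ sum to zero, we may subtract from the inner expectations their values in $T$, given a link and a vertex respectively. What remains is $\tO(\bx^2)\varepsilon_2$ on the support of $\delta$, and $\tO(\bx^2)\varepsilon_1$. Cauchy--Schwarz and Proposition~\ref{prop:sample} give
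\begin{equation}\label{eq:cross}
\E[\omega(Y_G)R]=\tO\big(\bx^2\sqrt{\Delta D}\big).
\end{equation}

\emph{Third moment.} Use $y^3=6\binom y3+6\binom y2+y$. The mean of $\binom{e_G(S)}{j}$ is a sum over sets of $j$ links, in which a set covering $i$ vertices contributes $p_i$. For $j=2$ it exceeds its value in $T$ by $(p_3-p_4)N^3\sigma^2/2\geq0$.

For $j=3$ there are $\nu_3$ triangles, $A=\sum_v\binom{d_v}3$ stars, and
\[
B=\sum_{uv}(d_u-1)(d_v-1)-3\nu_3
\]
paths. There are $P(m-2)-3\nu_3-3A-2B$ sets covering five vertices, and the rest cover six. Expand around $d_v=d$, using $\sum_v(d_v-d)=0$ and $\sum_vd_v(d_v-d)=N^3\sigma^2$. With \eqref{eq:goodman}, this shows that $A$ and $B$ differ from their values in $T$ by $O(N^4\sigma^2+N^3D)$. The last two counts then differ by $O(N^5\sigma^2+N^3D)$. Since $p_3\geq6/N^3$,
\begin{equation}\label{eq:third}
\E e_G(S)^3-\E e_T(S)^3\geq12D-\tO(\sigma^2+D/N).
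\end{equation}

\emph{Remaining terms.} On the range of $Y_G$ and $Y_T$ we have $\varphi(y)-y^3/6=\tO(\bx^4)$. By \eqref{eq:third}, the bound on $\varepsilon_0$, and $1\le N\bx\leq2K$,
\[
\E\varphi(Y_G)-\E\varphi(Y_T)\geq2\bx^3D-\tO(\bx^3\sigma^2+\bx^4D).
\]
Insert this and \eqref{eq:cross} in \eqref{eq:taylor}. We have $\bx^3\sigma^2\leq4\bx\Delta$ and $\bx^2\sqrt{\Delta D}\leq\sqrt{\bx}\,(\Delta+\bx^3D)$. All errors are therefore $\tO(N^{-1/2})(\Delta+\bx^3D)$, and
\[
\E e^Y-\E e^{Y_T}\geq(\Delta+\bx^3D)/20\geq N^{-6}/20.
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

\begin{proof}
Let $Z_k$ and $Z_k^T$ be the contributions of the $k$-sets to $Z(G,x)$ and $Z(T,\bx)$. Since $e_T(S)\leq dk^2/(2N)$ and $\tau\geq1/2$,
\begin{equation}\label{eq:ZT}
Z_k^T\leq\binom Nk\lambda^{k(1-k/N)}.
\end{equation}
The right side is unchanged when $k$ is replaced by $N-k$. If $\lambda\leq L/N$ with $L\geq1$, it is at most $(eLN^{k/N}/k)^k$. The function $N^{k/N}/k$ is log-convex in $k$. Checking the endpoints shows that, for $1\le j\leq\sqrt N$, the right side of \eqref{eq:ZT} is at most
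\begin{equation}\label{eq:tail}
(2eL/j)^k\qquad\text{for } j\leq k\leq N/2.
\end{equation}

Consider $T$ with coupling $\log N/(\tau d)\leq\beta$. By \eqref{eq:tail} with $L=1$ and $j=1,6$, its objective is at most $O(1)+e^{N^c}N\log N$. Now let $(G,x)$ be optimal. Proposition~\ref{prop:basic}(b) yields
\[
\lambda\leq3N^{c-1},\qquad\text{and hence}\qquad \bx\geq1/N.
\]
If $G\cong T$, Proposition~\ref{prop:basic}(a) finishes the proof. Suppose not. The team $(T,\bx)$ is feasible and has the same connectivity cost, so
\begin{equation}\label{eq:contra}
\sum_kZ_k\leq\sum_kZ_k^T.
\end{equation}
We contradict \eqref{eq:contra} in two cases.

\emph{Case 1: $d\bx\leq K$.} We have $Z_k=\binom Nk\lambda^k\E e^{x(S)-\tau\eta(S)}$. Proposition~\ref{prop:level} gives $Z_k\geq Z_k^T$ for $k\leq K$, and
\[
Z_3-Z_3^T\geq\lambda^3N^{-4}.
\]
For $K<k<N-K$, the right side of \eqref{eq:ZT} divided by $\lambda^3$ increases with $\lambda$. Evaluate it at $\lambda=3N^{c-1}$ and use \eqref{eq:tail} with $j=K$. These terms $Z_k^T$ sum to at most $\lambda^3N^42^{-K}$.

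It remains to treat $k\geq N-K$. If $\tau\leq2/3$, then \eqref{eq:mirror} and Proposition~\ref{prop:level} with $t=1-\tau$ give $Z_k\geq Z_k^T$. If $\tau>2/3$, each $k$-set contributes at most $e^{-(\tau-1/2)d\bx k}\leq\lambda^{N/8}$ in $T$. These terms then sum to at most $2^N\lambda^{N/8}\leq\lambda^32^{-N}$. In either case the gain at $k=3$ exceeds all possible losses.

\emph{Case 2: $d\bx>K$.} Now $N$, $1/\bx$ and $e^{\bx}$ are at most $\lambda^{-o(1)}$. By \eqref{eq:ZT},
\begin{equation}\label{eq:low}
\sum_{k=j}^{N-j}Z_k^T\leq\lambda^{j-o(1)},\qquad j=2,3,4.
\end{equation}
By \eqref{eq:mirror} and Jensen's inequality, $Z_k\geq Z_k^T$ for $k=0,1,N-1,N$. Moreover, $Z_1-Z_1^T=\lambda\sum_v\omega(-\tau\eta_v)$. So \eqref{eq:contra} and \eqref{eq:low} force $|\eta_v|\leq\lambda^{1/2-o(1)}$. It follows that
\begin{multline*}
Z_2+Z_{N-2}\geq\big(1-\lambda^{1/2-o(1)}\big)\\
\times\Big(Z_2^T+Z_{N-2}^T+\lambda^2\sum_e\omega(\delta_e)\Big).
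\end{multline*}
A second use of \eqref{eq:contra} and \eqref{eq:low} gives $|\delta_e|\leq\lambda^{1/4-o(1)}$. By \eqref{eq:sigma}, the integer $N^3\sigma^2$ is less than one. Hence $G$ is regular.

For every $t$, the quantity $\delta_{uv}-t(\eta_u+\eta_v)$ now sums to zero over the links, and also over the nonadjacent pairs. Jensen's inequality on each class gives $Z_k\geq Z_k^T$ for $k=2,N-2$.

Finally, with $y=e^{\bx}-1\ge\bx$,
\[
\sum_{|S|=3}e^{\bx e_G(S)}=\binom N3+m(N-2)y+Py^2+\nu_3y^3.
\]
By \eqref{eq:goodman}, this exceeds its value in $T$ by at least $\bx^3$. Restoring $\delta$ and $\eta$,
\[
Z_3+Z_{N-3}\geq\big(1-\lambda^{1/4-o(1)}\big)\big(Z_3^T+Z_{N-3}^T+\lambda^3\bx^3\big).
\]
Together with \eqref{eq:low}, this gives
\[
\sum_k(Z_k-Z_k^T)\geq\tfrac12\lambda^3\bx^3-\lambda^{13/4-o(1)}>0,
\]
contrary to \eqref{eq:contra}.
\end{proof}

\section{Optimal Teams under Sparse Budgets}

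\subsection{Regularity}

For smaller budgets we determine the degrees of an optimal team exactly, and the ratios of its weights almost exactly.

\begin{theorem}\label{thm:sparse}
For each $\tau>1/2$ there are $c>0$, $\beta_0$ and $N_0$ with the following property. Let $N\geq N_0$ and $m=dN/2$, where $d$ is an integer, $dN$ is even and $3\leq d\leq N^c$. If $\beta\geq\beta_0$ and $0<\rho\leq\beta e^{N^c}$, then every optimal team is $d$-regular, has positive weights, and satisfies
\[
\max_e w_e\leq(1+1/N)\min_e w_e.
\]
\end{theorem}

We need two published results. First, let $q_e$ be laws on $\{0,1\}^2$, one for each link, such that all links at $v$ give $a_v$ the same marginal $\pi_v$. The factors $e^{x_e\psi_e}$ are log-supermodular, so \cite[Corollary 4.2]{Ruozzi} gives
\begin{multline}\label{eq:bethe}
\log Z(G,x)\geq\sum_e\big(x_e\E_{q_e}\psi+H(q_e)\big)\\-\sum_v(d_v-1)H(\pi_v).
\end{multline}
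Second, if $d,g\geq3$ are integers, $dN$ is even and $(d-1)^{2g-1}=o(N)$, then for large $N$ a $d$-regular graph of girth greater than $g$ exists \cite{MWW}. It can be taken connected. Indeed, take links $uv$ and $u'v'$ on cycles of different components, and replace them by $uu'$ and $vv'$. This merges the components without lowering the girth.

\begin{proof}
Set
\[
\kappa=\frac12-\frac1{4\tau},\quad A=\frac{42}\kappa,\quad c=\frac1{2A},\quad\beta_0=\frac{A+1}{\tau-1/2}.
\]
Let $g=\log N/(3\log d)\geq28/\kappa$. Choose a connected $d$-regular graph $G_0$ of girth at least $g$, and let $(G,x)$ be optimal.

\emph{The mean coupling.} For $y=\log(4d^A)/((\tau-1/2)d)\leq\beta_0$, the bound $x(S)\le s(S)/2$ gives $Z(G_0,y)\leq(1+d^{-A}/4)^N$. Since $Nd^{-A}\geq\sqrt N$, we get $f(G_0,y)\leq\exp(Nd^{-A}/2)$. By Proposition~\ref{prop:basic}(b), $\lambda\leq d^{-A}$.

\emph{A reference law.} Put $\gamma=e^{\bx}=\lambda^{-1/(\tau d)}$, so $\gamma\lambda\leq\lambda^{1/3}$. The equation
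\[
z=\lambda\Big(\frac{1+\gamma z}{1+z}\Big)^{d-1}
\]
has a solution in $[\lambda,2\lambda]$, because there its right side lies between $\lambda$ and $\lambda e^{2d\gamma\lambda}\leq2\lambda$. Let $q$ give $00,01,10,11$ probabilities proportional to $1,z,z,\gamma z^2$. Let $\pi$ be its marginal and $p=\pi(1)$. Then $\min q\geq\lambda^2/2$ and $p/(1-p)=z(1+\gamma z)/(1+z)\leq3\lambda$. Comparing the coefficients of $i$, $j$ and $ij$ shows that, for a constant $b$,
\begin{equation}\label{eq:repar}
\bx\psi(i,j)=b+\log q(i,j)-\Big(1-\frac1d\Big)\log\big(\pi(i)\pi(j)\big).
\end{equation}
Averaging \eqref{eq:repar} over $q$, we see that the right side of \eqref{eq:bethe} equals $mb$ when every $q_e=q$.

\emph{An upper bound.} We have
\[
\frac{q(i,j)}{\pi(i)\pi(j)}=1+\chi(i-p)(j-p),
\]
where
\[
\chi=(\gamma-1)\Big(\frac{1+2z+\gamma z^2}{(1+z)(1+\gamma z)}\Big)^2\in[0,\gamma-1].
\]
By \eqref{eq:repar}, for independent $a_v$ with law $\pi$,
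\[
Z(G_0,\bx)=e^{mb}\,\E\prod_{uv\in G_0}\big(1+\chi(a_u-p)(a_v-p)\big).
\]
Expand the product over link sets $F$; this is the loop series \cite{CC}. A term vanishes if $F$ has a vertex of degree one. Otherwise it is at most $\chi^{|F|}p^k$, where $F$ covers $k$ vertices, and every component of $F$ has at least $g$ vertices.

There are at most $N(ed)^k$ connected vertex sets of size $k$ \cite[Lemma 2.1]{BCKL}. Within each of them, $\sum_F\chi^{|F|}\leq\gamma^{dk/2}$. The sum over all $F$ is at most the exponential of the sum over connected $F$. Therefore
\[
\log Z(G_0,\bx)\leq mb+N\sum_{k\geq g}\big(edp\gamma^{d/2}\big)^k.
\]
Here $edp\gamma^{d/2}\leq3ed\lambda^{2\kappa}\leq\lambda^\kappa\le1/2$. Also $\lambda^{\kappa g/2}$ is at most $d^{-21g}=N^{-7}$ and at most $\lambda^2$. Optimality gives $Z(G,x)\leq Z(G_0,\bx)$, so
\begin{equation}\label{eq:slack}
\log Z(G,x)\leq mb+2\lambda^2N^{-6}.
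\end{equation}

\emph{Local perturbations.} Any irregularity lets us raise \eqref{eq:bethe} above \eqref{eq:slack}. If $q+h$ is a law, bounding relative entropy by the chi-square distance gives
\[
H(q+h)-H(q)\geq-\sum h\log q-2\|h\|^2/\lambda^2.
\]
On one link $e$, take $h=\epsilon(1,-1,-1,1)$, which preserves the marginals. The right side of \eqref{eq:bethe} gains at least $\epsilon(x_e-\bx)-8\epsilon^2/\lambda^2$. If $|x_e-\bx|>N^{-2}$, then one of $\epsilon=\pm\lambda^2/(16N^2)$ gains at least $\lambda^2/(32N^4)$, contrary to \eqref{eq:slack}. Thus $|x_e-\bx|\leq N^{-2}$ on all links. Since $\bx\geq1/(\tau d)$, the claims about the weights follow.

Now suppose $1\leq d_v\leq d-1$. On each link at $v$, move mass $\epsilon=\lambda^2/(8d^2)$ from $(a_v,a_u)=(0,0)$ to $(1,0)$. Only the marginal at $v$ changes. Its entropy rises by at most $\epsilon\ell$, where $\ell=\log((1-p)/p)\geq2$. By \eqref{eq:repar}, $-\log z=\tau\bx+(1-1/d)\ell$. The gain is therefore at least
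\[
\epsilon\Big(\ell\Big(1-\frac{d_v}d\Big)-\frac{\tau d}{N^2}\Big)-\frac{4d\epsilon^2}{\lambda^2}
\geq\frac{\lambda^2}{16d^3},
\]
again contrary to \eqref{eq:slack}. No degree is below the average, so $G$ is regular.
\end{proof}

\subsection{The ring}

For $d=2$, no asymptotic assumption is needed.

\begin{theorem}\label{thm:ring}
Let $m=N\geq3$, let $\theta$ be arbitrary, and assume \eqref{eq:price}. The unique optimal team is the ring $C_N$ with a common positive weight.
\end{theorem}

\begin{proof}
Let $(G,x)$ be optimal, so that $\bx>0$. The graph $G$ is a cycle of some length $k$ with trees attached. By Proposition~\ref{prop:basic}(a), it suffices to show that $k<N$ implies $Z(G,x)>Z(C_N,\bx)$. We use the Gibbs inequality $\log\sum e^F\geq\E_\nu F+H(\nu)$, which is an equality only for $\nu\propto e^F$.

Let $\mu$ be the stationary law of $(C_N,\bx)$. Let $q$ be its link marginal, which is symmetric, and $\pi$ its vertex marginal. Put $Q(i,j)=q(i,j)/\pi(i)$ and $h=-\E_q\log Q$.

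Fix the actions on the cycle of $G$. Apply the Gibbs inequality to the attached trees, generating their actions by the kernel $Q$ away from the cycle. Their contribution is at least $\exp\sum_v b_v(a_v)$, for functions $b_v$ at the cycle vertices. If a root has law $\pi$, every link of its tree has law $q$. Hence
\[
\sum_v\E_\pi b_v=\sum_{e\text{ off the cycle}}(x_e\E_q\psi+h).
\]
The resulting sum over cycle actions is convex in the cycle couplings and the $b_v$, and is invariant under rotation. Replacing them by their averages $y\ge0$ and $b$ gives
\[
Z(G,x)\geq\tr M^k,\qquad M(i,j)=e^{y\psi(i,j)+(b(i)+b(j))/2},
\]
where
\begin{equation}\label{eq:ringmean}
k\,\E_q\log M=N\bx\,\E_q\psi+(N-k)h.
\end{equation}

Let $\Lambda$ and $\xi$ be the Perron eigenvalue and eigenvector of $M$. The matrix $U(i,j)=M(i,j)\xi_j/(\Lambda\xi_i)$ is stochastic, and $\E_q\log U=\E_q\log M-\log\Lambda$. Moreover $\det U\geq0$, with strict inequality if $y>0$. A $2\times2$ stochastic matrix has trace equal to one plus its determinant, and $|\det Q|<1$. Therefore
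\begin{align*}
\log\tr M^k&\geq k\log\Lambda+\log\tr(U^kQ^{N-k})\\
&\geq H(\mu)+k\,\E_q\log M-(N-k)h\\
&=\log Z(C_N,\bx).
\end{align*}
The second line is the Gibbs inequality for $\mu$, and the third uses \eqref{eq:ringmean}. If $y>0$, the first inequality is strict. If $y=0$, the second is strict, because $\log U(i,j)$ has no $ij$ term while $\log\mu$ has such a term on every link.
\end{proof}

\section{Extensions}

\subsection{Trees}

Let $f^\star(G)=\min_xf(G,x)$. Optimal weights on a line need not be uniform \cite{WAV}, so a comparison of trees with equal weights does not determine their order under $f^\star$.

\begin{theorem}\label{thm:tree}
Let $m=N-1$ and $\theta\neq N/2$, and assume \eqref{eq:price}. Among trees on $N$ vertices, the line is the unique minimizer of $f^\star$ and the star is the unique maximizer. All optimal weights on the line are positive.
\end{theorem}

\begin{proof}
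For a weighted rooted tree, let $\alpha$ be the ratio of its partition sums with root action $1$ and root action $0$. A child with ratio $\alpha'$, joined by coupling $y$, contributes to $\alpha$ the factor
\[
\frac{e^{-\tau y}+\alpha'e^{-(2\tau-1)y}}{1+\alpha'e^{-\tau y}}.
\]
The denominator minus the numerator is affine in $\alpha'$. For $y>0$ it is positive at $\alpha'=0$ and at $\alpha'=1$, since $\tau>1/2$. By induction $\alpha\leq1$, and $\alpha<1$ if some coupling at the root is positive. In particular, each agent $v$ plays $1$ with probability $p_v\leq1/2$.

\emph{Positive weights on the line.} At the optimum let $\ell_0=\rho/(\beta Z)$. The first-order conditions give $-\E\psi_e\geq\ell_0$ if $x_e>0$, and $-\E\psi_e\leq\ell_0$ if $x_e=0$. Links of weight zero cut the line into independent segments. At least one segment contains a link, by \eqref{eq:price}.

The function $J(p,p')=\tau(p+p')-pp'$ increases in both arguments on $[0,1/2]^2$. Let $u$ be an end of a segment, with neighbor $u'$ in that segment. The bound $\alpha\leq1$ for the rest of the segment, rooted at $u'$, gives $p_u\geq p_{u'}$. The actions of $u$ and $u'$ have odds ratio $e^{x_{uu'}}>1$, so their covariance is positive. Thus
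\[
\ell_0\leq-\E\psi_{uu'}<J(p_u,p_{u'})\leq J(p_u,p_u).
\]
A one-vertex segment has $p_u=1/2$, so it too satisfies $J(p_u,p_u)>\ell_0$. A link $uv$ of weight zero would therefore have $-\E\psi_{uv}=J(p_u,p_v)>\ell_0$, which is impossible.

\emph{A weighted tree shift.} Take a path with distinct ends $u,v$ and rooted trees $B_1,B_2$, each with at least one link. Form $G'$ by attaching both roots at $u$. Form $G$ by attaching $B_1$ at $u$ and $B_2$ at $v$. We claim that, from any weights on $G'$, changing only the path weights gives a team on $G$ whose objective is no larger. It is strictly smaller if the weights in $B_1$ and $B_2$ are positive.

Write $\alpha(B_i)=e^{-g_i}$, with $g_i\geq0$. Let $y$ be the vector of path couplings, and $M_{ij}$ the partition sum of the path with $(a_u,a_v)=(i,j)$. Put $\ell=\log(M_{10}/M_{01})$. Up to a factor depending only on $B_1,B_2$, the partition function of $G'$ is
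\[
M_{00}+e^{-g_1-g_2}M_{11}+C\cosh\frac{g_1+g_2-\ell}2,
\]
where $C=2(M_{01}M_{10}e^{-g_1-g_2})^{1/2}$.

On $G$, use the path couplings $(1-t)y+ty^{\mathrm{rev}}$, where $y^{\mathrm{rev}}$ is $y$ reversed and $t\in[0,1]$. They are feasible and have the same total. By H\"older's inequality, the new path sums are at most $M_{ij}^{1-t}M_{ji}^t$. With the same normalization, the partition function of $G$ is thus at most
\[
M_{00}+e^{-g_1-g_2}M_{11}+C\cosh\frac{g_1-g_2-(1-2t)\ell}2.
\]
Choose $t$ to minimize $|g_1-g_2-(1-2t)\ell|$. The minimum is
\[
\max\big(|g_1-g_2|-|\ell|,0\big)\leq|g_1+g_2-\ell|,
\]
which proves the weak inequality.

If $g_1,g_2>0$, equality in the last display requires $\ell=g_1+g_2$. Then $0<t<1$ and $y\neq y^{\mathrm{rev}}$, so the path has at least two links. The function $\sum_e(y_e-y_e^{\mathrm{rev}})\psi_e$ has a nonzero quadratic term involving an interior vertex, so it does not depend on $(a_u,a_v)$ alone. One of the H\"older inequalities is then strict. This proves the claim.

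\emph{Conclusion.} If $G'$ is not a line, take a leaf $v$ and the nearest vertex $u$ of degree at least three. Split the other branches at $u$ into $B_1$ and $B_2$. The shift removes one leaf and does not increase $f^\star$, and repeating it leads to the line. If the last shift preserved $f^\star$, its output would be optimal on the line. Its weights would then be positive, making that shift strict. So the line is the unique minimizer.

If $G$ is not a star, take as the path a link whose ends are not leaves. Then $G'$ has one more leaf and $f^\star(G')\geq f^\star(G)$. Repeating this leads to the star. Its optimal weights are equal and positive by Proposition~\ref{prop:basic}(a), so the last step is strict.
\end{proof}

\subsection{Unequal parts}

The assumption that $r$ divides $N$ in Theorem~\ref{thm:dense} cannot simply be dropped. Let $N\geq5$ be odd, let $\theta=N$, and consider the complete bipartite graph with parts of sizes $(N\pm1)/2$. If its total coupling is $X$, some agent in the larger part has $s_v\leq2X/(N+1)$. Hence $Z\geq1+e^{-2X/(N+1)}$. The uniform ring with the same total has $Z\leq1+2^Ne^{-2X/N}$.

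As $\beta\to\infty$ with $N$ and $\rho$ fixed, the optimal value on the bipartite graph tends to $1$. This forces $X\to\infty$ and $X/\beta\to0$. For large $\beta$ the ring is therefore feasible and strictly better, although it uses fewer links.

\section{Conclusions}

Uniform weights remain optimal under several link budgets, provided the graph is chosen together with them. Under the stated parameter conditions, the optimal graph is a ring for $m=N$, and a balanced complete multipartite graph for large $N$ at the corresponding dense budgets. Large sparse optima of integer average degree are regular with almost uniform weights, and the best tree is the line.

We have not determined whether Theorem~\ref{thm:dense} holds for every $N$ and every price satisfying \eqref{eq:price}, and we have not optimized its constants. The budgets outside our four theorems remain open. So does the question in \cite{WAV} of classifying all fixed sparsity patterns whose optimal weights are uniform.

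\end{document}
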